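\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\I{\mathbb{I}}
\def\MSE{{\rm MSE}}
\def\htheta{\widehat{\theta}}
\def\tY{\widetilde{Y}}
\def\ty{\widetilde{y}}

\begin{document}

\title{A Computational Cram\'er--Rao Bound for Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does limited computation force a loss of accuracy in learning a parametric ranking model? We show that it does for low-degree estimators, already when $n$ users give complete rankings of $d$ items under a random utility model with known i.i.d.\ noise. For an explicit noise distribution, arbitrarily close to that of the Plackett--Luce model, exhaustive search achieves a mean squared error of $\widetilde O(d^{-1/10}/n)$ per item once $n$ exceeds a multiple of $\log d$. Every estimator of degree $M$ has error at least $(1-o(1))/(n+O(1))$ as long as $nM\le d^{1/20}$, and pairwise rank-breaking matches this bound up to a constant. Thus an accuracy that $O(\log d)$ rankings suffice for costs $d^{\Omega(1)}$ rankings, even at polynomially large degree. A polynomial gap also occurs, for infinitely many $d$, under a generic fixed continuous perturbation of the noise.
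\end{abstract}

\section{Introduction}

An analyst with a large dataset can often save time by running a cruder algorithm on more samples \cite{CJ13}. Such a tradeoff may belong only to the algorithms at hand, and then a better algorithm removes it. Showing that it belongs to the problem requires a lower bound that depends on the computational budget.

Khetan and Oh \cite{KO16} raised this issue for learning to rank. They built a hierarchy of rank-breaking estimators for the Plackett--Luce (PL) model whose cost and accuracy both grow with an order $M$. They also observed that their Cram\'er--Rao bound is blind to computation, and they left the fundamental tradeoff open. The PL model itself is an unlikely place for a barrier. Its log-likelihood is concave, and the factorial cost in their hierarchy can be avoided by numerical integration \cite{Ma21}. We show that a barrier appears after an arbitrarily small change in the noise distribution.

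\bigskip\noindent
{\bf Problem formulation.}
There are $d$ items with unknown utilities
\[
\theta^*\in\Omega_b=\Big\{\theta\in\mathbb R^d\;:\;\sum_i\theta_i=0,\ \ \max_i|\theta_i|\le b\Big\},
\]
where $b>0$ is fixed. In a {\em random utility model} (RUM), user $j\in[n]$ sorts the items in decreasing order of $\theta_i^*+Z_{ji}$, with i.i.d.\ noise $Z_{ji}$. We use the equivalent description as a race. Let $w_i=e^{\theta_i^*}$, and let $f$ be the density of $X_{ji}=e^{-Z_{ji}}$. Item $i$ finishes at {\em time} $Y_{ji}=X_{ji}/w_i$, and we observe the ranks
\[
R_{ji}=1+|\{i':Y_{ji'}<Y_{ji}\}|,\qquad j\in[n],\ i\in[d].
\]
The PL model is the case $f(z)=e^{-z}$. The density $f$ is known to the analyst. The {\em risk} of an estimator is $\sup_{\theta^*\in\Omega_b}d^{-1}\E\|\htheta-\theta^*\|^2$.

\bigskip\noindent
{\bf Pairwise rank-breaking.}
The simplest estimator records how often each item beats each other item and inverts the pairwise link function. It takes $O(nd^2)$ operations and has risk $O(1/n)$. For a fixed noise distribution with finite Fisher information this rate is optimal \cite{HOX14}. Rougher noise can carry more information, and the question is whether it can be extracted at reasonable cost.

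\bigskip\noindent
{\bf Contribution.}
We add a small, rapidly oscillating ripple to a smooth noise density such as that of the PL or Thurstone model. Exhaustive search then improves on rank-breaking by a power of $d$ (Theorem \ref{thm:ub}). Our main result is that estimators of degree up to a power of $d$ gain nothing from the ripple: they obey the Cram\'er--Rao bound of the smooth density, with the same leading constant (Theorem \ref{thm:lb}). This determines their minimax risk up to a constant and gives an exponential separation in sample size. A polynomial gap also holds for generic continuous densities that do not depend on $d$ (Theorem \ref{thm:generic}).

The lower bound is unconditional for the class of estimators defined in Section \ref{sec:order}. Like other low-degree bounds, it is evidence of hardness for general algorithms and not a proof of it; see \cite{Wei25} for the framework and \cite{BHJK25} for its limits.

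\subsection{Related work}

For log-concave noise, the log-likelihood of a RUM is concave \cite{APX12}. Consistency of rank-breaking is studied in \cite{APX14}, and finite sample guarantees for efficient estimators are given in \cite{HOX14,KO16,SRU20}. The lower bounds in this line of work apply regardless of running time.

Evidence for computational gaps in ranking is known for models built around a hidden permutation or subset. Examples are adaptive estimation under stochastic transitivity \cite{SBW19}, ranking in isotonic models \cite{CV25}, and finding a ranked community \cite{KSWY24}. To our knowledge, no gap has been shown for estimating the utilities of a single RUM with known noise.

Low-degree lower bounds for estimation were introduced by Schramm and Wein \cite{SW22}, and extended to latent permutations in \cite{EGV25}. From Sohn and Wein \cite{SW25} we take the idea of a dual certificate built from the hidden variables. Our certificate is the score in the van Trees inequality \cite{GL95}, multiplied by an inclusion--exclusion weight; this weight is the main new ingredient. Hiding information in a fast oscillation is familiar from Gaussian problems \cite{DKS17,BRST21}. The hidden task here also resembles multi-frequency synchronization, for which low-degree bounds appear in \cite{KBK24,Li26}.

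\section{Order-$M$ estimators}
\label{sec:order}

Call a pair $e=(j,i)$ an {\em entry}, with user $j$ and item $i$. For a set $V$ of entries, write $R_V=(R_e)_{e\in V}$. A statistic has {\em order $M$} if it can be written as
\begin{equation}\label{eq:order}
h=\sum_{V:\,|V|\le M}h_V(R_V)
\end{equation}
for some real functions $h_V$. Equivalently, $h$ is a polynomial of degree at most $M$ in the entries of the $n$ permutation matrices. This is the coordinate degree of \cite{Hop18,Kun24}, applied to ranks. An estimator has order $M$ if each of its coordinates does. Let $\MSE_M(f)$ be the infimum of the risk over such estimators, and let $\MSE_\infty(f)$ be the infimum over all estimators.

An order-$M$ estimator breaks the data into pieces of size $M$, processes each piece arbitrarily, and adds the results. A piece may involve several users. The class contains all polynomials of degree $M/2$ in the pairwise comparisons, and all polynomials of degree $M$ in the block indicators of ordered partitions with predetermined block sizes. The order plays the same role as in \cite{KO16}, although their estimators are defined by maximization and are not literally of the form \eqref{eq:order}.

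No bound is imposed on the functions $h_V$. The next remark, proved in Section \ref{sec:rep}, supplies one. Here $\|\cdot\|_{\rm u}$ is the $L^2$ norm under $n$ independent uniform rankings.

\begin{remark}\label{rem:rep}
If $n<d$, every statistic $h$ of order $M$ has a representation \eqref{eq:order} with $\sum_V\|h_V\|_\infty\le d^{4M}\|h\|_{\rm u}$.
\end{remark}

\noindent
{\bf Notations.}
Positive constants $C,c$ may change between occurrences. They depend only on $b$ and on the density $f_0$ and amplitude $a$ introduced below. Asymptotic statements are for $d\to\infty$, uniformly over the stated ranges of $n$ and $M$. We write $\iota=\sqrt{-1}$.

\section{Noise distribution}
\label{sec:noise}

Call a function $u$ {\em tame} on an interval if, for some constant $K$, it satisfies $|u^{(s)}|\le K(Ks^2)^s$ there for all $s\ge0$. This is the Gevrey class of order two. On compact intervals it is closed under sums, products, derivatives and reciprocals of nonvanishing functions. It contains the bump
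\[
\beta(x)=\exp\big(-1/(1-x^2)\big)\,\I\{|x|<1\};
\]
see \cite{Rod93} for these facts. A density $f_0$ on $(0,\infty)$ is {\em regular} if
\begin{itemize}
\item[(R1)] it is bounded, positive, and tame on every compact subinterval;
\item[(R2)] $\int z^s|f_0^{(s)}(z)|\,dz\le (Cs^2)^s$ for all $s\ge1$;
\item[(R3)] the score $\psi(z)=1+zf_0'(z)/f_0(z)$ satisfies $\int\psi^4f_0<\infty$.
\end{itemize}
The Fisher information of the corresponding noise $Z$ is $I_0=\int\psi^2f_0>0$. By (R2), $(zf_0)'=\psi f_0$ is integrable. Hence $zf_0(z)$ is bounded and has limits at $0$ and $\infty$. These limits vanish because $f_0$ is integrable, so $\int\psi f_0=0$.

The PL density $e^{-z}$ is regular, with $I_0=1$. So is the log-normal density of the Thurstone model, for which (R2) follows from Cauchy's formula on the circle of radius $z/2$ around $z$.

Fix a regular $f_0$ and any amplitude $0<a\le\min_{[1,3]}f_0$. The {\em rippled density} is
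\begin{equation}\label{eq:ripple}
f=f_0+g,\qquad g(z)=a\,\beta(z-2)\sin\big(\omega(z-2)\big),\qquad \omega=d^{9/10}.
\end{equation}
Since $g$ is odd about $z=2$ and $|g|\le f_0/2$, this is a density. The ratio $f/f_0$ is uniformly close to one when $a$ is small.

The ripple makes the times very informative. An item with weight $w_i$ tends to finish at a particular phase of a wave of frequency $\omega w_i$, so $O(\log d)$ of its times determine $w_i$ to within $O(1/\omega)$. A rank, however, locates a time only to within about $d^{-1/2}$, which spans many periods. To read the phases, one has to reconstruct the clocks of many users together.

\section{Main Results}

In Sections \ref{sec:ub}--\ref{sec:trade}, $f$ is the density \eqref{eq:ripple} and $d$ is sufficiently large. The exponents have not been optimized.

\subsection{Upper bounds on the achievable error}
\label{sec:ub}

We first record the elementary guarantee for pairwise rank-breaking.

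\begin{propo}\label{prop:prb}
For every $n\ge1$, pairwise rank-breaking has order $2n$ and risk at most $C/n$.
\end{propo}

Searching over the clocks of $O(\log d)$ users does much better.

\begin{theorem}\label{thm:ub}
If $C\log d\le n\le d$, then
\[
\MSE_\infty(f)\;\le\;\frac{C\log^2d}{n\,d^{1/10}}.
\]
\end{theorem}

\subsection{Lower bound on computationally bounded estimators}

\begin{theorem}\label{thm:lb}
If $n,M\ge1$ and $nM\le d^{1/20}$, then
\[
\MSE_M(f)\;\ge\;\frac{1-o(1)}{nI_0+C}.
\]
\end{theorem}

The Fisher information of the actual noise is of order $\omega^2=d^{9/5}$. The bound involves only $I_0$, the information that is left when the ripple is erased. Together with Proposition \ref{prop:prb}, it gives $\MSE_M(f)=\Theta(1/n)$ whenever $2n\le M\le d^{1/40}$.

\subsection{Computational and statistical tradeoff}
\label{sec:trade}

Take the target risk $\varepsilon=d^{-1/50}$.

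{\bf Computation.} The estimator of Theorem \ref{thm:ub} reaches this target from $O(\log d)$ rankings, after examining $\exp(O(d^{9/10}\log^2d))$ candidates. Pairwise rank-breaking reaches it in polynomial time from $O(d^{1/50})$ rankings.

{\bf Sample.} By Theorem \ref{thm:lb}, every estimator of order at most $d^{1/40}$ needs at least $(1-o(1))d^{1/50}/I_0$ rankings. Within this class, extra computation saves at most a constant factor over pairwise rank-breaking. Without the restriction, the sample size drops to its logarithm.

\subsection{Fixed noise distributions}

The density \eqref{eq:ripple} changes with $d$, but the gap does not rely on this. For a regular $f_0$, let $\mathcal F$ consist of the densities $f_0(1+u)$ with $u$ continuous, $u=0$ outside $[1,3]$, and $|u|\le1/2$. It is a complete metric space under the uniform distance between the functions $u$.

\begin{theorem}\label{thm:generic}
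There is a dense $G_\delta$ subset of $\mathcal F$ in which every density $f$ has the following property. For infinitely many $d$, and all $\log^2d\le n\le d^{1/40}$,
\begin{equation}\label{eq:generic}
\MSE_\infty(f)<\frac{1}{n\,d^{1/11}}\qquad\text{and}\qquad \MSE_{\lfloor d^{1/40}\rfloor}(f)>\frac1{n\log d}.
\end{equation}
\end{theorem}

\section{Proofs}

\subsection{Proof of Remark \ref{rem:rep}}
\label{sec:rep}

The group $G=(S_d)^n$ acts on the data by relabeling the items separately for each user. Let $G_V$ be the subgroup that fixes every entry of $V$. Its index is at most $d^{|V|}$. Averaging over $G_V$ is the orthogonal projection $T_V$ onto functions of $R_V$. The operator $T=\sum_{|V|\le M}T_V$ is positive semidefinite, and its range is the space of statistics of order $M$.

Conjugation permutes the summands of $T$, so $T$ comes from a central element of the group algebra. On an irreducible subspace $U$ it therefore acts as the scalar $\sum_V{\rm rank}(T_V|_U)/\dim U$. If this scalar is nonzero, then $U$ contains a nonzero vector fixed by some $G_V$. The orbit of that vector spans $U$, so $\dim U\le d^M$. Hence all nonzero eigenvalues of $T$ are at least $d^{-M}$.

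Thus $h=Tu$ with $\|u\|_{\rm u}\le d^M\|h\|_{\rm u}$. Put $h_V=T_Vu$. Since $R_V$ is uniform on at most $d^M$ values, $\|h_V\|_\infty\le d^{M/2}\|u\|_{\rm u}$. There are at most $(nd+1)^M\le d^{2M}$ sets $V$. \qed

\subsection{Proof of Proposition \ref{prop:prb}}

Item $i$ beats item $i'$ with probability $H(\theta^*_i-\theta^*_{i'})$, where $H(t)=\P(X<e^tX')$ for independent $X,X'\sim f$. The derivative $H'(t)=\int e^tzf(e^tz)f(z)\,dz$ is even. Since $f_0/2\le f\le 3f_0/2$,
\begin{equation}\label{eq:link}
c\le H'(t)\le C\qquad\text{for }|t|\le2b.
\end{equation}
Clip the empirical frequency with which $i$ beats $i'$ to $H([-2b,2b])$, and apply $H^{-1}$ to get $\widehat t_{ii'}$. This statistic depends on $2n$ ranks. By \eqref{eq:link}, it estimates $\theta^*_i-\theta^*_{i'}$ with mean squared error at most $C/n$. Set $\htheta_i=d^{-1}\sum_{i'\ne i}\widehat t_{ii'}$. The claim follows from $\sum_i\theta_i^*=0$ and convexity. \qed

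\subsection{Proof of Theorem \ref{thm:ub}}

The first $n_0=\lceil C_0\log d\rceil$ users produce a list of candidates, where $C_0$ is a large constant. The other $n_1\ge n/2$ users select one by the standard minimum distance method.

\medskip\noindent
{\bf Decoding from rounded times.}
Let $\widehat\beta(\nu)=\int\beta(x)e^{-\iota\nu x}dx$ and $m=a\widehat\beta(0)/2$. Put $\delta=e^{-b}\min(m,1)/(10\omega)$ and $\tau=\delta\lceil3e^b/\delta\rceil$. For $v$ in a grid of spacing $\delta$ in $[e^{-b},e^b]$, define
\[
\Gamma_i(v)=\frac1{n_0}\sum_{j\le n_0}\exp\big(-\iota\omega v\,\delta\lfloor Y_{ji}/\delta\rfloor\big)\,\I\{Y_{ji}<\tau\}.
\]
Rounding changes each summand by at most $m/10$. Without rounding, the mean of a summand is $\int_0^{w_i\tau}f(z)e^{-\iota\omega vz/w_i}dz$. The contribution of $f_0$ is uniformly $o(1)$, as one sees by approximating $f_0$ in $L^1$ by a step function. Since $w_i\tau\ge3$, the contribution of $g$ has modulus
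\[
\tfrac a2\,\big|\widehat\beta(\omega(v/w_i-1))-\widehat\beta(\omega(v/w_i+1))\big|.
\]
We have $|\widehat\beta(\nu)|\ge(1-|\nu|)\widehat\beta(0)$, and $\widehat\beta(\nu)\to0$ as $|\nu|\to\infty$. So $|\E\Gamma_i(v)|\ge0.8m-o(1)$ at the grid point nearest to $w_i$, while $|\E\Gamma_i(v)|\le0.2m+o(1)$ whenever $|v-w_i|\ge C/\omega$.

By Hoeffding's inequality and a union bound, with probability at least $1-d^{-2}$ all the $\Gamma_i(v)$ are within $m/5$ of their means. In that event the maximizers $\widehat w_i$ of $|\Gamma_i|$ satisfy $|\widehat w_i-w_i|\le C/\omega$. The projection of $(\log\widehat w_i)_i$ onto $\Omega_b$ is then within squared distance $Cd/\omega^2$ of $\theta^*$.

\medskip\noindent
{\bf The list.}
A user's rounded times below $\tau$ are determined by her ranking and by the number of items that finish in each of the $\tau/\delta\le C\omega$ cells. Run the decoder for every possible value of these counts for the $n_0$ users. This gives a list $\mathcal L\subset\Omega_b$ that depends only on the observed rankings, with $\log(2|\mathcal L|)\le C\omega\log^2d$. Its element $\theta^\circ$ nearest to $\theta^*$ satisfies $\E\|\theta^\circ-\theta^*\|^2\le Cd/\omega^2$.

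\medskip\noindent
{\bf Selection.}
Let $B_i$ be the average of $(d-R_{ji})/d$ over the remaining users. Its mean is $\mu_i(\theta^*)$, where $\mu_i(\theta)=d^{-1}\sum_{i'\neq i}H(\theta_i-\theta_{i'})$. By \eqref{eq:link}, $\mu(\theta)-\mu(\theta')$ is obtained from $\theta-\theta'$ by applying a complete-graph Laplacian with weights in $[c/d,C/d]$. Therefore
\begin{equation}\label{eq:bilip}
c\|\theta-\theta'\|\le\|\mu(\theta)-\mu(\theta')\|\le C\|\theta-\theta'\|\qquad\text{on }\Omega_b.
\end{equation}
Let $\zeta=B-\mu(\theta^*)$ and let $u$ be a unit vector. Changing $Y_{ji}$ changes $\langle u,\zeta\rangle$ by at most $(|u_i|+\|u\|_1/d)/n_1$. The squares of these bounds sum to at most $4/n_1$. McDiarmid's inequality gives $\P(|\langle u,\zeta\rangle|>x)\le2e^{-n_1x^2/2}$.

Let $\htheta$ minimize $\|B-\mu(\theta)\|$ over $\mathcal L$. Expanding $\|B-\mu(\htheta)\|^2\le\|B-\mu(\theta^\circ)\|^2$ gives
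\[
\|\mu(\htheta)-\mu(\theta^\circ)\|\le2\|\mu(\theta^\circ)-\mu(\theta^*)\|+2\max_u|\langle u,\zeta\rangle|,
\]
where $u$ ranges over the unit vectors in the directions $\mu(\theta)-\mu(\theta^\circ)$, $\theta\in\mathcal L$. These vectors are independent of $\zeta$, so the maximum has second moment at most $C\omega\log^2d/n$. By \eqref{eq:bilip}, the risk is at most $C\omega^{-2}+C\omega\log^2d/(nd)$. The second term dominates for $n\le d$. \qed

\subsection{Proof of Theorem \ref{thm:lb}}

Under the smooth noise, the score is orthogonal to every function of the data. We construct a random weight $W$, equal to one with high probability, that restores this orthogonality under the rippled noise for statistics of order $M$. Set
\begin{equation}\label{eq:param}
D=M\lceil\log d\rceil^2,\qquad k=D\lceil\log d\rceil^2,\qquad\lambda=k\,d^{-4/5}\log d,\qquad\eta=d^{-1/70}.
\end{equation}
Note that $nk\le Cd^{1/20}\log^4d$.

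\medskip\noindent
{\bf Prior and score.}
Draw the $w_i$ independently from the density $\pi(w)\propto\beta((w-1)/b_0)$, where $b_0=\min(1/2,1-e^{-b/2})$. Then $w_i\in[1/2,3/2]$, and $\vartheta_i=\log w_i$ lies in $[-b/2,b/2]$. The true parameter is $\theta^*_i=\vartheta_i-d^{-1}\sum_{i'}\vartheta_{i'}$, which lies in $\Omega_b$. Centering does not affect the ranks. We also introduce blurred times $\tY_e=Y_e+\lambda\xi_e$, where the $\xi_e$ are independent with density proportional to $\beta$.

Let $\P$ and $\Q$ be the laws of $(w,Y,\tY)$ when the noise density is $f$ and $f_0$, respectively. Under $\Q$, the time $Y_{ji}$ has conditional density $p_{w_i}$, where $p_w(y)=wf_0(wy)$. For $e=(j,i)$ put $r_e=(g/f_0)(w_iY_e)$, and write $r_E=\prod_{e\in E}r_e$. Then $|r_e|\le1/2$ and $d\P/d\Q=\prod_e(1+r_e)$. Also, $r_e\ne0$ forces $Y_e\in[2/3,6]$.

We bound the error for item 1; the other items are treated identically. Its score is
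\[
S=\sum_{j=0}^nS_j,\qquad S_0=1+\frac{w_1\pi'(w_1)}{\pi(w_1)},\qquad S_j=\psi(w_1Y_{j1})\quad(j\ge1).
\]
The product of $S$ and $\pi(w_1)\prod_jp_{w_1}(y_{j1})$ is the derivative in $w_1$ of $w_1\pi(w_1)\prod_jp_{w_1}(y_{j1})$. Hence
\begin{equation}\label{eq:orth}
\E_\Q[SF]=0\qquad\text{for every function $F$ of the ranks.}
\end{equation}
Under $\P$, the variables $S_1,\dots,S_n$ are i.i.d.\ and independent of $w$. Integration by parts shows that $\int\psi g$ and $\int\psi^2g$ are $O(1/\omega)$, that $\E S_0=0$, and that $\E[S_0\vartheta_1]=-1$. All the $S_j$ have bounded fourth moments under both laws. Consequently
\begin{equation}\label{eq:score}
\E_\P[S\vartheta_1]=-1+o(1),\qquad\E_\P S^2\le nI_0+C,\qquad\E_\P S^4\le Cn^2.
\end{equation}

\medskip\noindent
{\bf Cores.}
Two distinct entries are {\em close} if $|\tY_e-\tY_{e'}|\le3\lambda$. A nonempty set $E$ of entries is a {\em core} if
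\begin{itemize}
\item[(C1)] each entry of $E$ is close to another entry of $E$ with the same user;
\item[(C2)] no item has exactly one entry in $E$;
\item[(C3)] whenever an item has exactly two entries in $E$, they are close.
\end{itemize}
A union of cores is a core. Indeed, (C1) and (C2) are immediate, and an item with exactly two entries in the union has both of them in one of the cores.

\begin{lemma}\label{lem:rare}
Every core has at least four entries. Under both $\P$ and $\Q$, the expected number of cores of size $s\le4D$ is at most $\eta^s$.
\end{lemma}

Let $A_E$ be the indicator that no subset of $E$ is a core, and let $\chi_E=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}A_{E'}$. Both are functions of $\tY_E$. We have $A_E=\sum_{E'\subseteq E}\chi_{E'}$, $\chi_\emptyset=1$ and $|\chi_E|\le2^{|E|}$. If some entry of $E$ lies in no core inside $E$, the terms of $\chi_E$ cancel in pairs. So for nonempty $E$, $\chi_E$ vanishes unless $E$ is a core. Define
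\[
W=\sum_{|E|\le D}\chi_E\prod_{e\in E}\frac{r_e}{1+r_e},\qquad\qquad\Xi=\sum_{\text{cores }E,\ |E|\le D}4^{|E|}.
\]
Then $|W-1|\le\Xi$. Group the terms of $\Xi^4$ by the union of the four cores. Lemma \ref{lem:rare} gives, under both laws,
\begin{equation}\label{eq:xi}
\E\,\Xi^4\le\sum_{s\ge4}(5^4\eta)^s\le C\eta^4.
\end{equation}

\medskip\noindent
{\bf Cancelling the ripple.}
Expanding $\prod_{e\notin E}(1+r_e)$ and collecting the terms with at most $D$ entries gives
\begin{equation}\label{eq:expand}
W\,\frac{d\P}{d\Q}\;=\;1+\sum_{1\le|E|\le D}A_Er_E+\sum_{|E|\le D}\ \sum_{\substack{E'\cap E=\emptyset\\|E|+|E'|>D}}\chi_Er_Er_{E'}.
\end{equation}
The terms of the first sum are nearly invisible to every function of the ranks. Those of the second are nearly invisible to functions of few ranks.

\begin{lemma}\label{lem:short}
Let $F$ be a function of the ranks with $|F|\le1$. For $1\le|E|\le D$ and $0\le j\le n$,
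\[
\big|\E_\Q[FS_jA_Er_E]\big|\le CDe^{-k}.
\]
\end{lemma}

\begin{lemma}\label{lem:long}
Let $F$ be a function of at most $M$ ranks with $|F|\le1$. For $0\le j\le n$,
\[
\sum_{|E|\le D}\ \sum_{\substack{E'\cap E=\emptyset\\|E|+|E'|>D}}\big|\E_\Q[FS_j\chi_Er_Er_{E'}]\big|\le C\,3^M2^{-D}.
\]
\end{lemma}

There are at most $d^{2D}$ sets $E$ with $|E|\le D$, and $d^{2D}De^{-k}\le2^{-D}$. So \eqref{eq:orth}, \eqref{eq:expand} and the two lemmas give $|\E_\P[WSF]|\le Cn3^M2^{-D}$ for $F$ as in Lemma \ref{lem:long}. By Remark \ref{rem:rep}, every $h$ of order $M$ with $\|h\|_{\rm u}\le d$ satisfies
\begin{equation}\label{eq:key}
|\E_\P[WSh]|\le Cn\,3^Md^{4M+1}2^{-D}=o(1).
\end{equation}

\medskip\noindent
{\bf Conclusion.}
Let $\htheta$ have order $M$. We may assume that its risk is at most one. At $\theta^*=0$ the rankings are uniform, so $\|\htheta_1\|_{\rm u}^2\le d$. Hence \eqref{eq:key} applies to $h=\htheta_1+\E\vartheta_1$.

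The norms below are taken under $\P$. Since $\Xi$ is a nonnegative integer, \eqref{eq:xi} gives $\|\Xi\|_{4/3}\le C\eta^3$. By H\"older's inequality, $|\E_\P[(W-1)S\vartheta_1]|\le C\eta^3\sqrt n=o(1)$. Combining this with \eqref{eq:score} and \eqref{eq:key},
\[
\E_\P[WS(h-\vartheta_1)]=1+o(1).
\]
On the other hand,
\[
\|WS\|_2\le\|S\|_2+\|\Xi\|_4\|S\|_4\le(1+o(1))\sqrt{nI_0+C}.
\]
The Cauchy--Schwarz inequality yields $\|h-\vartheta_1\|_2\ge(1-o(1))(nI_0+C)^{-1/2}$. Finally, $\htheta_1-\theta_1^*$ differs from $h-\vartheta_1$ by $d^{-1}\sum_i(\vartheta_i-\E\vartheta_i)$, whose $L^2$ norm is $O(d^{-1/2})=o(n^{-1/2})$. Averaging over the items bounds the Bayes risk from below, and hence the risk. \qed

\subsection{Proof of Lemma \ref{lem:rare}}

A core contains two entries of one item, by (C2). They have different users, and each has a further entry with its own user, by (C1). This gives four entries.

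Let a core have $s$ entries and $v$ items. Let $s_2$ count the entries whose item has exactly two entries in the core. By (C2),
\[
v\le s_2/2+(s-s_2)/3.
\]
Consider the graph on the core that joins close entries. Every component has at least two vertices. By (C3) and (C1), a component that contains one of the $s_2$ entries has at least four. So there are at most $s_2/4+(s-s_2)/2$ components, and the number $q$ of edges in a spanning forest satisfies
\[
q\ge 3s_2/4+(s-s_2)/2\ge\max(3v/2,\,s/2).
\]
There are at most $d^v\binom{nv}{s}\le d^v(en)^s$ sets with $s$ entries and $v$ items. Each carries at most $2^ss^q$ forests with $q$ edges. Given $w$, the $\tY_e$ are independent with bounded densities. Removing leaves one at a time shows that all edges of a given forest are close with probability at most $(C\lambda)^q$.

By \eqref{eq:param}, $d^{2/3}D\lambda\le CM^2d^{-2/15}\log^7d=o(1)$. Summing over the at most $s^2$ pairs $(v,q)$, the expected number of cores of size $s\le 4D$ is at most
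\[
s^2(2en)^s\,(Cd^{2/3}D\lambda)^{s/2}\;\le\;\big(CnMd^{-1/15}\log^4d\big)^s\;\le\;\eta^s.
\]
The last step uses $1/15-1/20=1/60>1/70$. \qed

\subsection{Proof of Lemma \ref{lem:short}}

If $A_E=1$, then some entry violates (C1), or some item violates (C2) or (C3). Splitting according to the first violation in a fixed order writes $A_E$ as a sum of at most $2D$ indicators $B$. Each is a function of $\tY_E$ and implies one specified violation. It suffices to prove $|\E_\Q[FS_jBr_E]|\le Ce^{-k}$.

We write this expectation as an integral over $(w,y,\ty_E)$. Its density includes a {\em blurring factor}, proportional to $\lambda^{-1}\beta((\ty_e-y_e)/\lambda)$, for each $e\in E$. In particular, $|\ty_e-y_e|<\lambda$ throughout. In each case below we integrate by parts $k$ times in a variable that leaves $FB$ unchanged.

\medskip\noindent
{\bf An item $i$ violates (C2) or (C3).}
Fix all variables except $w_i$. The item has one or two entries in $E$, so it contributes one or two sine factors to $r_E$. Expand their product into at most four exponentials $e^{\iota\nu w_i}$ with bounded coefficients. With one entry $e$, we have $|\nu|=\omega y_e$. With two entries $e,e'$, we have $|\nu|=\omega|y_e\pm y_{e'}|$, and $|y_e-y_{e'}|\ge\lambda$ because the entries are not close. These times may be restricted to $[2/3,6]$, so $|\nu|\ge\omega\lambda$ in all cases.

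The rest of the dependence on $w_i$ is a product of $n+1$ factors. One factor is $\pi(w_i)$, or $(w_i\pi(w_i))'$ when $(j,i)=(0,1)$. It is tame and compactly supported. The other factors have the form $w_iu(w_iy_{j'i})$, $j'\in[n]$, with
\[
u\in\{f_0,\ \psi f_0,\ a\beta(\cdot-2),\ a\psi\beta(\cdot-2)\},
\]
and at most three of them have $u\ne f_0$. We have
\[
\partial_w^s[wu(wy)]=wy^su^{(s)}(wy)+sy^{s-1}u^{(s-1)}(wy).
\]
So (R1) and (R2) give $\int|\partial_w^s[wu(wy)]|\,dy\le C_u(Ck^2)^s$ for $0\le s\le k$ and $w\in[1/2,3/2]$, where $C_u\le C$ and $C_{f_0}=1$.

Integrate by parts $k$ times in $w_i$, apply Leibniz's rule, take absolute values, and integrate the other variables. The result is at most
\[
C\Big(\frac{Cnk^2}{\omega\lambda}\Big)^k=C\Big(\frac{Cnk}{d^{1/10}\log d}\Big)^k\le Ce^{-k}.
\]

\medskip\noindent
{\bf An entry $e=(j_0,i)$ violates (C1).}
We will move the time $y_e$ and drag the neighboring times along, so that the ranking is preserved. We may assume $\ty_e\in[1/2,7]$. Let $(y_-,y_+)=(\ty_e-2\lambda,\ty_e+2\lambda)$. By the violation, no other entry of $E$ with user $j_0$ has its time in this window.

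Let $N$ be the number of items other than $i$ whose times for user $j_0$ lie in the window. Given $w$ and $\tY_e$, these times are independent, and each lies there with probability at most $C\lambda$. For $N_0=\lceil C_1d\lambda\rceil$ with $C_1$ a large constant, the Chernoff bound gives $\Q(N>N_0)\le2^{-N_0}$. Since $N_0/k\to\infty$, this event contributes at most $Ce^{-k}$, by Cauchy--Schwarz.

On the complement, fix $w$, $\ty_E$ and the times of the other users. Also fix the sets $L$ and $L'$ of items that finish in the window before and after $i$, and fix the times outside the window. With $y=y_e$, substitute
\[
y_{j_0l}=y_-+u_l(y-y_-)\quad(l\in L),\qquad y_{j_0l}=y_+-u_l(y_+-y)\quad(l\in L'),
\]
where $u_l\in(0,1)$. The Jacobian is $J(y)=(y-y_-)^{|L|}(y_+-y)^{|L'|}$. For fixed $(u_l)$, no rank depends on $y$. The integral over $y$ is therefore
\begin{equation}\label{eq:inner}
\int J(y)\Psi(y)\sin\big(\omega(w_iy-2)\big)\,dy.
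\end{equation}
Here $\Psi$ is the product of $aw_i\beta(w_iy-2)$, the blurring factor of $e$, the densities $p_{w_l}(y_{j_0l})$ for $l\in L\cup L'$, and $S_j$ if it depends on $y$. It is supported in the middle half $K=[\ty_e-\lambda,\ty_e+\lambda]$ of the window.

Let $\Pi(y)=p_{w_i}(y)\prod_{l\in L\cup L'}p_{w_l}(y_{j_0l})$. All arguments of $f_0$ here lie in a fixed compact interval on which $f_0$ is tame and bounded below, and $|dy_{j_0l}/dy|\le1$. So $\Pi$ varies over the window by a factor of at most $e^{CN_0\lambda}\le2$, because $d\lambda^2=o(1)$. For the same reasons, Leibniz's rule gives
\begin{equation}\label{eq:Psi}
|\Psi^{(s)}(y)|\le C\lambda^{-1}\big(Ck^2(N_0+\lambda^{-1})\big)^s\,\Pi(y),\qquad0\le s\le k.
\end{equation}

The Jacobian needs a finer bound. Put $t=\lambda\sqrt{k/N_0}\le\lambda/2$. For $y\in K$ and complex $z$ with $|z|=t$, the point $y+{\rm Re}\,z$ is at distance at least $\lambda/2$ from both ends of the window. Therefore
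\[
|J(y+z)|\le(1+4t^2/\lambda^2)^{N_0/2}J(y+{\rm Re}\,z)\le e^{2k}J(y+{\rm Re}\,z).
\]
Integrating Cauchy's formula over $y\in K$ gives
\begin{equation}\label{eq:J}
\int_K|J^{(s)}|\le e^{2k}(k/t)^s\int_{y_-}^{y_+}J,\qquad0\le s\le k.
\end{equation}

Now integrate \eqref{eq:inner} by parts $k$ times. By \eqref{eq:Psi} and \eqref{eq:J}, its modulus is at most
\[
C\bigg(\frac{C(k/t+k^2N_0+k^2/\lambda)}{\omega}\bigg)^k\;\frac1\lambda\int_{y_-}^{y_+}J\,\Pi.
\]
By \eqref{eq:param}, $k/t\le C\sqrt{kd/\lambda}=C\omega/\sqrt{\log d}$. Also $k^2N_0\le d^{0.36}$ and $k^2/\lambda\le d^{0.86}$. So the expression in parentheses is at most $1/e$ for large $d$.

Undo the substitution, sum over $L,L'$, and integrate the remaining variables. This restores the density of $\Q$, except that the blurring factor of $e$ is replaced by $\lambda^{-1}\I\{|\ty_e-y_e|<2\lambda\}$, which has integral 4 in $\ty_e$. The remaining part of $FS_jBr_E$ is bounded by $1+|S_j|$. The total is at most $Ce^{-k}$. \qed

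\subsection{Proof of Lemma \ref{lem:long}}

Let $F$ be a function of $R_V$. Add the entry $(\max(j,1),1)$ to $V$, so that $|V|\le M+1$. Fix $E$ with $|E|\le D$. Call an item {\em old} if it has an entry in $E\cup V$, and {\em new} otherwise. Let $\mathcal G$ be generated by the weights of the old items and by $(Y_e,\tY_e)_{e\in E\cup V}$. Then $S_j\chi_Er_E$ is $\mathcal G$-measurable. We claim that
\begin{equation}\label{eq:claim}
\sum_{E'\cap E=\emptyset}2^{|E'|}\,\big|\E_\Q[Fr_{E'}\mid\mathcal G]\big|\le C\,3^M.
\end{equation}
This proves the lemma. Indeed, $\I\{|E|+|E'|>D\}\le2^{|E|+|E'|-D}$ and $\sum_{|E|\le D}2^{|E|}|\chi_E|\le1+\Xi$, while $\E_\Q[|S_j|(1+\Xi)]\le C$ by \eqref{eq:xi}.

The times $Y_V$ cut each user's time axis into at most $M+2$ intervals. Given $\mathcal G$, the function $F$ depends on each remaining time only through the interval that contains it. The remaining variables split into independent blocks: single entries of old items, and new items with their weights and all their times. For each block, weight its law by its factors in $r_{E'}$ and record only the intervals. This gives a signed measure on a finite set. The quantity $|\E_\Q[Fr_{E'}\mid\mathcal G]|$ is at most the product of the total variation norms of these measures.

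Let $\Phi(z)=\int_0^zg$. Two integrations by parts give, uniformly in $z$,
\begin{equation}\label{eq:Phi}
\Phi(z)=-\frac a\omega\,\beta(z-2)\cos\big(\omega(z-2)\big)+O(\omega^{-2}).
\end{equation}
For an entry of $E'$ whose item has weight $w$, the signed mass of an interval $(t_1,t_2)$ is $\Phi(wt_2)-\Phi(wt_1)$. Conditioning on $w$, a block with $s$ entries in $E'$ thus has norm at most $(CM/\omega)^s$.

For a new item with exactly one entry in $E'$, we gain more by averaging over its weight. Let $q_x(w)$ be the conditional probability that its other $n-1$ times fall in the sequence of intervals $x$. Then $\sum_xq_x(w)=1$, and $\sum_x|q_x'(w)|\le Cn$ by (R2). The main term of $\Phi(wt)$ in \eqref{eq:Phi} vanishes unless $t\in[2/3,6]$. For such $t$, integrate it by parts once in $w$. For every $t$ we obtain
\[
\sum_x\Big|\int\pi(w)q_x(w)\Phi(wt)\,dw\Big|\le Cn/\omega^2.
\]
So this block has norm at most $CMn/\omega^2$.

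Put $\epsilon=CMn/\omega$. The old items have at most $n(D+M+1)$ entries, and each entry of $E'\cap V$ contributes a factor of modulus at most one. Summing block by block, the left side of \eqref{eq:claim} is at most
\[
3^{M+1}\,(1+2\epsilon)^{n(D+M+1)}\,\Big(1+2n\epsilon^2+\sum_{s\ge2}(2n\epsilon)^s\Big)^d.
\]
Since $n\epsilon\le Cd^{-4/5}$, the last two factors are $1+o(1)$. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{thm:generic}}

Let $\mathcal O_d$ be the set of $f\in\mathcal F$ for which \eqref{eq:generic} holds at this $d$ for all $n$ in the stated range. If two members of $\mathcal F$ are at distance $\epsilon<1/2$, their ratio lies in $[1-2\epsilon,1+2\epsilon]$. The two risks of any estimator then have ratio between $(1-2\epsilon)^{nd}$ and $(1+2\epsilon)^{nd}$. Only finitely many $n$ are involved, so $\mathcal O_d$ is open.

Any member of $\mathcal F$ can be approximated by a regular density $f_1=f_0(1+u_1)\in\mathcal F$ with $\sup|u_1|<1/2$. To see this, shrink $u$ slightly, cut it off near $1$ and $3$, convolve it with a narrow normalized copy of $\beta$, and subtract a small multiple of $\beta(\cdot-2)$ to restore the total mass.

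Add to $f_1$ the ripple \eqref{eq:ripple} with a small fixed amplitude $a$. The result lies in $\mathcal F$, at distance $O(a)$ from $f_1$. By Theorems \ref{thm:ub} and \ref{thm:lb}, applied with $f_1$ as the regular density, it lies in $\mathcal O_d$ for all large $d$. Hence $\bigcup_{d\ge d_0}\mathcal O_d$ is open and dense for every $d_0$. By Baire's theorem, the intersection over $d_0$ is a dense $G_\delta$ set. \qed

\end{document}
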